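# A direct convergence proof for a quantization scheme in portfolio optimization under liquidity risk and costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaigi, Ly Vath, Mnif and Toumi approximate an impulse control problem with price impact, a fixed cost and a solvency constraint by a quantization scheme, and study its convergence through viscosity solutions. We give a direct proof in which an investor in either market, discrete or continuous, imitates an investor in the other with slightly smaller positions. No comparison principle or regularity of the value function is used. As in their analysis, the interest rate is zero and there is no spatial interpolation. We take a continuous utility, give insolvent states the value zero, let the grid of orders fill the real line, and require $h\log N\to\infty$ for the time step $h$ and the quantizer size $N$.

Their theorem lets the initial state of the scheme approach a state of positive wealth in any manner. We prove this statement when the limiting cash and stock holdings are both nonzero. At the remaining states we prove it along exactly those sequences on which the value function tends to its value at the limit. The value function can jump at such states, so this correction is necessary.

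**Keywords:** Impulse control problem, Solvency constraint, Quantization method, Coupling.

**JEL Classification:** G11.

**MSC Classification (2020):** 93E20, 91G10, 91G60.

## 1 Introduction

We study the numerical approximation of the portfolio problem of Ly Vath, Mnif and Pham (2007). An investor trades one stock, moves its price with each order, pays a fixed fee for it, and must remain solvent. Gaigi, Ly Vath, Mnif and Toumi (2015), cited below as GLMT, approximate the value function $v$ by the solution $v^\rho$ of a quantized backward scheme. Their main result, Theorem 5.1, states that, as the discretization $\rho$ is refined,
$$v^\rho(t',z')\longrightarrow v(t,z)\qquad\text{when }(t',z')\to(t,z), \tag{1.1}$$
for every $t<T$ and every state $z=(x,y,p)$ of positive liquidation value. Here $x$ is the cash, $y$ the position in the stock and $p$ its price.

Like Guilbaud, Mnif and Pham (2013), GLMT follow the method of Barles and Souganidis (1991). They check consistency on test functions, treat stability after introducing iterated stopping problems, and compare two notions of viscosity solution. They then invoke the viscosity characterization and the comparison principle of Ly Vath, Mnif and Pham (2007). Azimzadeh, Bayraktar and Labahn (2018) give a general form of this method which needs only one notion of solution, but which still rests on a comparison principle.

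Our proof uses none of these ingredients. The scheme is itself the value function of a discrete market, and we drive both markets by one Brownian motion. When an investor in one market moves to the position $y_j$, an investor in the other moves to $(1-\varepsilon_j)y_j$, where $\varepsilon_1\ll\varepsilon_2\ll\cdots\ll1$. Each reduction outweighs all earlier errors, and a calculus lemma shows that it improves solvency where this is needed. The same argument gives both inequalities between the two values. Apart from textbook probability, we quote only the basic properties of the quantizer, which GLMT also use.

The statement (1.1) needs one correction. Under the assumptions of Sections 2 and 3, we prove that $v^\rho(t',z')-v(t,z')\to0$ in all cases. We prove (1.1) itself when $xy\ne0$, and more generally when $z'$ lies in the quadrant $\{x\ge0,\ y\ge0\}$ whenever $z$ does. This includes $z'=z$. Without such a condition (1.1) is false, because $v$ can jump across both faces of the quadrant.

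Probabilistic convergence proofs for control problems are developed in Kushner and Dupuis (2001). The closest method to ours is that of Dolinsky and Kifer (2008, 2014), who transfer hedges between binomial and Black–Scholes markets built on one probability space, in the second paper with a minimal fee per trade. The use of $x+p/\lambda$ as a bound on wealth comes from Ly Vath, Mnif and Pham (2007). We also borrow the reflection coupling, see Lindvall and Rogers (1986), and the idea of perturbing a control away from a state constraint, see Soner (1986). For a model with strictly positive costs and no price impact in which the axes also need separate treatment, see Belak, Mich and Seifried (2022).

Section 2 presents the model and the calculus lemma, and Section 3 the scheme. Section 4 proves convergence. Section 5, which is not needed for the proof, exhibits the jumps of $v$.

## 2 Problem formulation

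### 2.1 The model

Let $W$ be a Brownian motion for a filtration $(\mathcal F_s)$. Fix $T,\sigma,k,\lambda>0$ and $b\in\mathbb R$, and put $\mu=b-\sigma^2/2$. The interest rate is zero, as in Sections 4 and 5 of GLMT.

**Trades.** The state is $z=(x,y,p)\in\mathbb R^2\times(0,\infty)$. Between trades the holdings $(x,y)$ are constant and $dP=P(b\,ds+\sigma\,dW)$. An order of size $\zeta$ leads to
$$\Gamma(z,\zeta)=\big(x-\zeta pe^{\lambda\zeta}-k,\ y+\zeta,\ pe^{\lambda\zeta}\big).$$
Replacing $(y,\zeta,p)$ by $(\lambda y,\lambda\zeta,p/\lambda)$, we assume that $\lambda=1$. The *base price* $q=pe^{-y}$ is unchanged by trades. It therefore follows a geometric Brownian motion $Q^c$ which does not depend on the strategy.

**Solvency.** The *margin* $\ell(z)=x+yq-k$ is the cash left after closing the position. The liquidation value is $L=\max(\ell,x)$ if $y\ge0$, and $L=\ell$ if $y<0$. We set
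$$D=\{x\ge0,\ y\ge0\},\qquad \mathcal S=\{L>0\},\qquad \bar{\mathcal S}=\{L\ge0\}=D\cup\{\ell\ge0\}.$$
The states of the closed set $\bar{\mathcal S}$ are called solvent. We have $L=\ell$ on $\bar{\mathcal S}\setminus D$, and $x+yq\ge0$ on $\bar{\mathcal S}$.

Put $G=x+p$. Since $yq=pye^{-y}\le p/2$, solvent states satisfy $x\ge-p/2$. Together with $e^\zeta-1\le\zeta e^\zeta$, this gives, on $\bar{\mathcal S}$,
$$p\le2G,\qquad |x|\le G,\qquad L\le G,\qquad G(\Gamma(z,\zeta))\le G(z)-k. \tag{2.1}$$

**Investment problem.** A strategy from $(t,z)$ is a finite or infinite sequence of stopping times $t\le\tau_1\le\tau_2\le\dots<T$ with $\mathcal F_{\tau_j}$-measurable orders. Simultaneous orders are executed in turn. The strategy is admissible if all the states it visits are solvent. The value function is
$$v(t,z)=\sup\mathbb E\big[U(L(Z_T))\big],$$
the supremum being taken over admissible strategies.

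We assume that $U:\mathbb R_+\to\mathbb R_+$ is continuous and nondecreasing, with $U(0)=0$ and $U(w)\le K(1+w)$. GLMT take $U$ concave and increasing with $U(w)\le Kw^\gamma$, $\gamma<1$. Continuity at $0$ is then automatic if $\gamma>0$, and is required in any case by their boundary condition (2.15), since $v(t,x,0,p)\ge U(x)$.

### 2.2 The effect of reducing a position

An investor who holds $(x,y)$ and trades to the position $u$ at base price $q$ is left with the cash
$$f(u)=x-k+(y-u)qe^u. \tag{2.2}$$
Thus $f(0)$ is his margin before the trade. If the new state is solvent, then
$$0\le f(u)+uq=f(0)+q(y-u)(e^u-1). \tag{2.3}$$

To first order, replacing $u$ by $(1-\varepsilon)u$ adds $-\varepsilon uf'(u)$ to his cash, and $-\varepsilon u(f'(u)+q^*)$ to his margin at a later base price $q^*$. The next lemma gives the signs of these terms at the boundary of the solvency region.

**Lemma 2.1** *Suppose that $f(0)\ge0$.*

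*(i) If $u>0$ and $f(u)=0$, then $f'(u)<0$.*

*(ii) Let $q^*>0$ satisfy $f(u)+uq^*=k\le f(u)+uq$, and let $f(u)\le0$ if $u>0$. Suppose that a trade at base price $q^*$ leads from $(f(u),u)$ to a solvent state with position $w\neq0$. Then $u(f'(u)+q^*)<0$.*

**Proof.** The function $\phi(u)=e^u-1-u$ is convex, and positive for $u\ne0$. From (2.2),
$$(1-e^{-u})f'(u)=f(u)-f(0)-q\phi(u),$$
which proves (i). In case (ii) this identity becomes
$$(1-e^{-u})(f'(u)+q^*)=k-f(0)-q\phi(u)-q^*\phi(-u).$$
It is therefore enough to show that $k<q\phi(u)+q^*\phi(-u)$. Note that $q\ge q^*$ if $u>0$. The second trade leaves the cash $q^*[(u-w)e^w-u]$ and the margin $q^*(u-w)\phi'(w)-k$.

If this margin is nonnegative, convexity gives $k\le q^*(\phi(u)-\phi(w))<q^*\phi(u)$. We conclude by $q^*\le q$ if $u>0$, and by $\phi(u)\le\phi(-u)$ if $u\le0$.

Otherwise the new state is in $D$. Then $w>0$ and $u(e^w-1)\ge we^w>e^w-1$, so $u>1$. Hence
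$$k\le uq^*<u^2q^*\le q^*\big(\phi(u)+\phi(-u)\big)\le q\phi(u)+q^*\phi(-u).\qquad\square$$

## 3 Approximation scheme

### 3.1 Functional quantization

Write the Karhunen–Loève expansion on $[0,T]$ as $W_s=\sum_i\sqrt{\lambda_i}\,g_ie_i(s)$. The $g_i$ are independent standard normal variables, and the $e_i$ are orthonormal with $e_i^2\le2/T$. The optimal product quantizer $W^N$ with at most $N$ points replaces each $g_i$ by an optimal scalar quantizer $\hat g_i$, which is $0$ for large $i$. It is known that $\hat g_i=\mathbb E[g_i\mid\hat g_i]$ and that
$$\mathbb E\int_0^T|W_s-W^N_s|^2\,ds\le C/\log N;$$
see Luschgy and Pagès (2002) and the survey of Pagès (2007).

The scheme uses the shock $\xi=W^N_h$. The errors $g_i-\hat g_i$ are independent and centered, so
$$\xi=\mathbb E\big[W_h\mid(\hat g_i)_i\big],\qquad \mathbb E|\xi-W_h|^2\le\frac2T\sum_i\lambda_i\,\mathbb E|g_i-\hat g_i|^2\le\frac{2C}{T\log N}. \tag{3.1}$$

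### 3.2 The backward scheme

Let $\rho=(h,M,N,R)$. The time grid is $\mathbb T_h=\{0,h,\dots,T\}$. The order grid consists of $M+1$ equally spaced points from $\zeta_{\min}$ to $\zeta_{\max}$, with mesh $\Delta$. The localization box is $[x_{\min},x_{\max}]\times[y_{\min},y_{\max}]\times[0,p_{\max}]$, and $R=\min(-x_{\min},x_{\max},-y_{\min},y_{\max},p_{\max})$.

A grid order is *allowed* at $z$ if $\Gamma(z,\zeta)$ is solvent and lies in the box. Let $\mathcal H^\rho\varphi(z)$ be the maximum of $\varphi(\Gamma(z,\zeta))$ over allowed orders, with $\max\emptyset=-\infty$. The scheme (4.10) of GLMT reads, for $z\in\bar{\mathcal S}$ and $t\in\mathbb T_h\setminus\{T\}$,
$$\begin{aligned}
v^\rho(T,z)&=\max\big\{U(L(z)),\ \mathcal H^\rho(U\circ L)(z)\big\},\\
v^\rho(t,z)&=\max\big\{\mathbb E\,v^\rho\big(t+h,x,y,\min(pe^{\mu h+\sigma\xi},p_{\max})\big),\ \mathcal H^\rho v^\rho(t,\cdot)(z)\big\}.
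\end{aligned}\tag{3.2}$$
We put $v^\rho=0$ outside $\bar{\mathcal S}$. We let $\rho$ run through any sequence such that
$$h\to0,\quad h\log N\to\infty,\quad R\to\infty,\quad \Delta\to0,\quad \zeta_{\min}\to-\infty,\quad\zeta_{\max}\to\infty. \tag{3.3}$$

**Remark 3.1** GLMT do not specify a value outside $\bar{\mathcal S}$; ours is the utility of zero wealth. Their Proposition 5.2 assumes $N=\exp(h^{-\beta})$ with $\beta>2$, which is stronger than our condition on $N$. Its proof uses that the order grids become dense among all admissible orders, and the last three conditions in (3.3) make this explicit. As in their convergence analysis, (3.2) involves no interpolation. Their space grid selects the points $z'$ in (1.1), and we allow every solvent $z'$.

### 3.3 The discrete market

By (2.1), each trade lowers the positive quantity $G$ by at least $k$. So (3.2) determines $v^\rho$ uniquely, by backward induction on $t$ and, for fixed $t$, by induction on $\lfloor G/k\rfloor$.

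It is the backward recursion of a finite decision tree, which we call the *discrete market*. At each date the investor places any number of allowed orders, but at most one at the last date. Between dates the price is multiplied by a copy of $e^{\mu h+\sigma\xi}$ and capped at $p_{\max}$. If this makes him insolvent, he is *ruined* and his final wealth is $0$. Every adapted strategy of this kind is called admissible.

Choosing a maximizer in (3.2) at each node yields the expected utility $v^\rho$. No strategy does better, in any filtration for which each shock is independent of the past, because by (3.2) neither a trade nor a price step increases the conditional expectation of the remaining value.

## 4 Convergence analysis

For a strategy in either market, let $H$ be the current value of $G$ plus $k$ times the number of trades made so far, with $H=0$ from ruin on. Let $H^*$ be its supremum.

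**Proposition 4.1** *(Stability) There is $C=C(b,\sigma,T)$ such that, for every admissible strategy from $z$ in either market and every $A>0$,*
$$\mathbb P(H^*>A)\le C\,G(z)^2/A^2.$$
*In particular the number of trades is almost surely finite.*

**Proof.** By (2.1), $H$ is nonnegative and does not increase at trades, and $P\le2H$ before ruin.

In the continuous market $dH=dP$ between trades, so the drift of $H^2$ is at most $4(|b|+\sigma^2)H^2$.

In the discrete market a price step turns $H$ into at most $|H+P(\chi-1)|$, where $\chi=e^{\mu h+\sigma\xi}$. By (3.1) and Jensen's inequality, $1\le\mathbb Ee^{a\xi}\le e^{a^2h/2}$ for every real $a$. Hence $\mathbb E(\chi-1)$ and $\mathbb E(\chi-1)^2$ are $O(h)$, and a step multiplies $H^2$ by at most $1+O(h)$ in conditional mean.

In both cases, for a suitable constant $c$ and every $j$, the process $e^{-cs}H_s^2$ stopped at the $j$-th trade is a nonnegative supermartingale. Apply the maximal inequality and let $j\to\infty$. $\square$

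We now fix $(t,z)\in[0,T)\times\mathcal S$, with $z=(x,y,p)$ and $q=pe^{-y}$, and a sequence $\rho$ satisfying (3.3). The index of the sequence is omitted. The discrete market starts from $(t',z')$ and the continuous market from $(t,z'')$, where
$$\mathbb T_h\ni t'\to t,\qquad \bar{\mathcal S}\ni z',z''\to z,\qquad z'\in D\iff z''\in D. \tag{4.1}$$

We place an investor in each market. Either one is chosen as the *leader*, and the other is the *follower*. Their base prices, computed without the cap, are denoted by $Q$ and $\tilde Q$.

An estimate holds *with high probability* if, for each $a>0$, it holds with probability at least $1-a$ for all large indices, with deterministic constants in $O(\cdot)$ that may depend on $a$. We extend $W$ beyond $T$ by an independent Brownian motion, and write $W$ for $W-W_t$.

**Proposition 4.2** *(Coupling) There are numbers $\bar h\to0$ and $\delta\to0$, with $\delta\ge\Delta+|z'-z|+|z''-z|$, and a realization of the discrete market in $(\mathcal F_s)$ at the dates $t,t+\bar h,t+2\bar h,\dots$, with the following properties.*

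*(i) The follower's horizon is the leader's horizon plus $\bar h$.*

*(ii) With high probability, $\log Q$ and $\log\tilde Q$ are uniformly $O(1)$, and for all times with $|s-\tilde s|\le\bar h$,*
$$\text{either}\quad Q_s,\ \tilde Q_{\tilde s}=q+O(\sqrt\delta)\qquad\text{or}\quad \tilde Q_{\tilde s}=Q_s\big(1+\sigma\,\mathrm{sgn}(y)\sqrt\delta\big)+O(\delta). \tag{4.2}$$

In both cases $\tilde Q_{\tilde s}=Q_s+O(\sqrt\delta)$. The small bias in (4.2) will protect the follower until his first trade.

**Proof.** The discrete market has $m=(T-t')/h$ steps. Put $\kappa=1$ if it is the follower's market, and $\kappa=-1$ otherwise. Let $\bar h=(T-t)/(m-\kappa)$ and $s_i=t+i\bar h$. Then $\bar h/h\to1$ and $s_m=T+\kappa\bar h$, which gives (i).

Let $B$ be any $(\mathcal F_s)$-Brownian motion with $B_t=0$. As the $i$-th shock $\xi_i$, take the nondecreasing function of $B_{s_i}-B_{s_{i-1}}$ that has the law of $\xi$. With $q'$ the base price of $z'$, the discrete base price is
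$$Q^d_s=q'\exp\big(\mu ih+\sigma(\xi_1+\dots+\xi_i)\big),\qquad s_i\le s<s_{i+1}.$$
The monotone coupling minimizes the $L^2$ distance. By (3.1) and (3.3), the independent centered variables $\xi_i-(B_{s_i}-B_{s_{i-1}})$ therefore have variance $o(h)$. Kolmogorov's inequality and the continuity of $B$ give
$$\sup_{|s-r|\le\bar h}\big|\log(Q^d_s/q)-\mu(r-t)-\sigma B_r\big|\to0\quad\text{in probability.}$$
The law of this supremum does not depend on $B$. So, before choosing $B$, we can choose $\delta\to0$ with $\delta\ge\Delta+|z'-z|+|z''-z|$ such that the supremum is at most $\delta$ with probability tending to $1$. On this event,
$$\log Q^d_s-\log Q^c_r=\sigma(B_r-W_r)+O(\delta)\qquad\text{for }|s-r|\le\bar h.$$

Let $\vartheta$ be the first time after $t$ at which $W=-\kappa\,\mathrm{sgn}(y)\sqrt\delta/2$, and take the reflected Brownian motion $B=W-2W_{\cdot\wedge\vartheta}$. By scaling, $\vartheta-t=O(\delta)$ and $\sup_{[t,\vartheta]}|W|=O(\sqrt\delta)$ with high probability. This gives the first alternative of (4.2) when $r\le\vartheta$. When $r>\vartheta$ we have $B_r-W_r=\kappa\,\mathrm{sgn}(y)\sqrt\delta$, which gives the second. The bounds on the logarithms follow from $\sup_{[t,T]}|W|=O(1)$. $\square$

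**Proposition 4.3** *(Imitation) For each index, let the leader use any admissible strategy, with final wealth $\Lambda$. Then the follower has admissible strategies whose final wealth $\tilde\Lambda$ satisfies $(\Lambda-\tilde\Lambda)^+\to0$ in probability.*

**Proof.** **Step 1. The follower's plan.** The leader starts with $(x_0,y_0)$ and trades at times $\tau_1\le\dots\le\tau_n$. His $j$-th trade leaves him with $(x_j,y_j)$. Put $\varepsilon_j=\delta^{1/(j+2)}$, so that $\varepsilon_0=\sqrt\delta$ and $\varepsilon_{j-1}=o(\varepsilon_j)$. The plan is as follows.

> At the first trading time $\tilde\tau_j\ge\tau_j$ of his market, the follower trades to the position $(1-\varepsilon_j)y_j$. In the discrete market he rounds the order up to $\zeta_{\min}+\Delta\mathbb Z$. He skips any order that would increase neither his cash nor his position.

By Proposition 4.2(i), all these orders come strictly before his horizon. He abandons the plan at the first order that his market does not permit. In the continuous market, if his margin vanishes before $T$ while he is outside $D$, he closes his position and stops. This defines an admissible strategy.

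Let $(\tilde x_j,\tilde y_j)$ be the planned holdings, computed with $\tilde Q$ and without regard to any constraint. Put $\tau_0=\tilde\tau_0=t$, and let $\tau_{n+1}$ and $\tilde\tau_{n+1}$ be the two horizons. Then $0\le\tilde\tau_j-\tau_j\le\bar h$ for all $j$. *Period $j$* is $[\tau_j,\tau_{j+1}]$ for the leader and $[\tilde\tau_j,\tilde\tau_{j+1}]$ for the follower. Their margins are
$$\ell_j(s)=x_j+y_jQ_s-k,\qquad \tilde\ell_j(s)=\tilde x_j+\tilde y_j\tilde Q_s-k.$$

**Step 2. Reduction to a sequence of paths.** Let $\eta=1/|\log\delta|$, so that $\varepsilon_j=o(\eta)$ for each $j$. Let $\theta_j$ be the first time $s\ge\tau_j$ with $\ell_j(s)\le\eta$. If there is no such time, or if $j>n$, let $\theta_j$ be the leader's horizon. These are stopping times.

Fix $a>0$. For large indices there is an event $E$ of probability at least $1-a$ on which:

* **(a)** the estimates of Proposition 4.2(ii) hold;
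* **(b)** $H^*=O(1)$, and hence $n=O(1)$;
* **(c)** for each $j\le n$, the maxima of $W-W_{\theta_j}$ and of $W_{\theta_j}-W$ over $[\theta_j,\theta_j+\eta]$ both lie in $[\eta^{2/3},\eta^{1/3}]$.

Here (b) follows from Proposition 4.1. For (c), only boundedly many $j$ are involved, and by the strong Markov property each maximum has the law of $\sqrt\eta\,|g|$ with $g$ standard normal.

On $E$, the leader's cash and stock price $P$ are bounded before ruin, by (2.1). The ratios of successive discrete base prices are bounded too, so the cap never acts on him for large $R$. His positions are bounded above because $y_j=\log(P/Q)$, and below because $y_j\ge-x_j/Q$. The follower's planned positions, orders, cash and stock price are then bounded as well. So for large indices the box, the cap and the range of the order grid play no role on $E$.

It suffices to prove that $\sup_E(\Lambda-\tilde\Lambda)^+\to0$. Suppose not. Along a subsequence, pick one outcome in each $E$ such that
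$$\Lambda\ge\tilde\Lambda+c\ge c \tag{4.3}$$
for a fixed $c>0$. The rest of the proof concerns these outcomes and is deterministic.

By (4.3) the leader is not ruined. Passing to a further subsequence, we may assume that $n$ is constant and that $x_j$, $y_j$, $Q_{\tau_j}$ have limits $\bar x_j$, $\bar y_j$, $\bar q_j$, with $\bar q_j>0$. We have
$$(\bar x_j,\bar y_j)\ne(0,0)\qquad\text{for }0\le j\le n. \tag{4.4}$$
Indeed, equality for $j=n$ would give $\Lambda\to0$. For $j<n$, the limit of (2.3) at the next trade would read $0\le-k-\bar q_{j+1}\bar y_{j+1}(e^{\bar y_{j+1}}-1)$, which is false.

**Step 3. Comparison of the holdings.** For $j\ge1$, let $f_j$ be the function (2.2) for the holdings $(\bar x_{j-1},\bar y_{j-1})$ and the base price $\bar q_j$. Thus $f_j(\bar y_j)=\bar x_j$. We claim that
$$\tilde y_j\ge(1-\varepsilon_j)y_j,\qquad \tilde x_j\ge x_j-\varepsilon_j\,\bar y_jf_j'(\bar y_j)-o(\varepsilon_j). \tag{4.5}$$

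Before the $j$-th trade, the follower's cash and position fall short of the leader's by at most $O(\varepsilon_{j-1})$. This holds by the choice of $\delta$ if $j=1$, and by induction otherwise. The two base prices at this trade differ by $O(\varepsilon_0)$, and the rounding is at most $\delta$. All these errors are $o(\varepsilon_j)$. The expression (2.2) is smooth in all its variables and increasing in $x$ and $y$. A first-order expansion in $u$ therefore gives (4.5) if the order is executed. Skipping it leaves both holdings at least as large.

**Step 4. The follower stays solvent.** Call period $j$ *safe* if
$$(\tilde x_j,\tilde y_j)\in D,\qquad\text{or else}\qquad (x_j,y_j)\notin D\ \text{ and }\ \tilde\ell_j>0\text{ on }[\tilde\tau_j,\tilde\tau_{j+1}].$$
We show that all periods are safe for large indices. If not, pass to a subsequence on which the first unsafe period is the same $j$, and on which the same one of the four cases below occurs.

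The follower is outside $D$ in period $j$. If the leader is outside $D$ too, choose $\tilde s$ in the follower's period with $\tilde\ell_j(\tilde s)\le0$, and put $s=\min(\tilde s,\tau_{j+1})$. Then $s$ is in the leader's period, $|s-\tilde s|\le\bar h$, and
$$\tilde\ell_j(\tilde s)\le0\le\ell_j(s). \tag{4.6}$$

*Case 1: $j=0$.* By (4.1) both investors are outside $D$, so (4.6) holds.

Suppose that $y\ne0$. Then $y<0$ or $x\le0$, so $\ell(z)=L(z)>0$. By (4.2), $\tilde\ell_0(\tilde s)$ equals either $\ell(z)+o(1)$ or $\ell_0(s)+\sigma|y|Q_s\sqrt\delta+O(\delta)$. Both are positive, contrary to (4.6).

If $y=0$, both margins tend uniformly to $x-k$, so $x=k$ by (4.6). Then (4.3) requires $n\ge1$, and (2.3) forces $(\bar x_1,\bar y_1)=(0,0)$, contrary to (4.4).

In the other cases $j\ge1$, and we write $f=f_j$ and $u=\bar y_j$.

*Case 2: $f(0)<0$.* The leader's margin is negative just before the trade, so he is in $D$ in period $j-1$. That period is safe, so the follower is then in $D$ as well. By (2.3), $0<u<\bar y_{j-1}$. The follower's order is therefore a sale that leaves a positive position. He executes it only if it raises his cash. So he remains in $D$, a contradiction.

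*Case 3: $f(0)\ge0$ and $(x_j,y_j)\in D$.* By (4.5), $\tilde y_j\ge0$, and hence $\tilde x_j<0\le x_j$. Again by (4.5), $f(u)=\bar x_j=0$, so $u>0$ by (4.4). Lemma 2.1(i) and (4.5) now give $\tilde x_j>x_j$, a contradiction.

*Case 4: $f(0)\ge0$ and $(x_j,y_j)\notin D$.* By (4.2), (4.5) and (4.6),
$$0\le\ell_j(s)\le\varepsilon_j\,u\big(f'(u)+Q_s\big)+o(\varepsilon_j). \tag{4.7}$$
In particular $\ell_j(s)\le\eta$, so $\theta_j\le s\le\tau_{j+1}$. Put $q^*=\bar q_{j+1}$.

We first check that $\ell_j(\tau_{j+1})\to0$. This is clear if $u=0$. Let $u\ne0$, and recall that $Q=Q^c+O(\sqrt\delta)$. By (c), within time $\eta$ after $\theta_j$ the price $Q^c$ moves against the leader by at least a constant times $\eta^{2/3}$. His margin at $\theta_j$ is at most $\eta$ and he stays solvent, so $\tau_{j+1}\le\theta_j+\eta$. The upper bound in (c) then gives $Q_s\to q^*$, and hence $\ell_j(\tau_{j+1})\to0$.

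Thus $f(u)+uq^*=k$. We have $j<n$, since otherwise $\Lambda=\ell_j(\tau_{j+1})\to0$. Moreover $w=\bar y_{j+1}$ is nonzero, since otherwise $\bar x_{j+1}=0$ too, contrary to (4.4). As the leader is solvent and outside $D$ after his $j$-th trade, $f(u)+u\bar q_j\ge k$, and $f(u)\le0$ if $u>0$.

Lemma 2.1(ii) therefore gives $u(f'(u)+q^*)<0$. In particular $u\ne0$, so $Q_s\to q^*$. The right-hand side of (4.7) is then negative, a contradiction.

**Step 5. Final wealth.** All periods are safe, so the plan is carried out in full. By Step 3, or by (4.1) if $n=0$, we have $\tilde x_n\ge x_n-o(1)$ and $\tilde y_n\ge y_n-o(1)$. The final base prices differ by $o(1)$, and the follower ends in $D$ if the leader does. Since $L=\max(\ell,x)$ on $D$ and $L=\ell$ on $\bar{\mathcal S}\setminus D$, we get $\tilde\Lambda\ge\Lambda-o(1)$. This contradicts (4.3). $\square$

**Theorem 4.1** *(Convergence) Consider the model of Section 2.1 and the scheme (3.2), with $\rho$ satisfying (3.3). Let $(t,z)\in[0,T)\times\mathcal S$, and let $(t',z')\to(t,z)$ with $(t',z')\in\mathbb T_h\times\bar{\mathcal S}$.*

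*(i) If $z\notin D$, or if $z'\in D$ for all large indices, then*
$$v^\rho(t',z')\to v(t,z).$$
*In particular, this holds for every such sequence $(t',z')$ when $xy\ne0$.*

*(ii) In all cases $v^\rho(t',z')-v(t,z')\to0$. Hence $v^\rho(t',z')\to v(t,z)$ if and only if $v(t,z')\to v(t,z)$.*

**Proof.** Assume (4.1). In Proposition 4.3 we have $\Lambda\le H^*$ by (2.1). By Proposition 4.1, the variables $\Lambda$ are tight and the variables $U(\Lambda)\le K(1+H^*)$ are uniformly integrable. Since $U$ is continuous, nondecreasing and nonnegative, $(U(\Lambda)-U(\tilde\Lambda))^+$ tends to $0$ in probability and then in $L^1$. Therefore
$$\mathbb E\,U(\Lambda)\le\mathbb E\,U(\tilde\Lambda)+o(1).$$
Let the leader's strategies be optimal up to $o(1)$. We find that the value of his market exceeds the value of the follower's by at most $o(1)$. Either investor may lead, so
$$v^\rho(t',z')-v(t,z'')\to0.$$
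Taking $z''=z$ gives (i), because $D$ is closed. Taking $z''=z'$ gives (ii). $\square$

**Remark 4.1** The theorem is unchanged if simultaneous orders are forbidden in the continuous market. A follower in that market then trades at the times $\tau_j+(1-2^{-j})\bar h$. These are strictly increasing, smaller than $T$, and still satisfy $0\le\tilde\tau_j-\tau_j\le\bar h$.

## 5 Discontinuities of the value function

We finally show that the condition in Theorem 4.1(i) cannot be dropped on either face of $D$.

**Proposition 5.1** *Let $U(w)=\sqrt w$ and $t<T$. Each of the planes $\{y=0\}$ and $\{x=0\}$ contains interior points of $\mathcal S$ at which $v(t,\cdot)$ is discontinuous.*

**Proof.** Put $V=G-q=x+q(e^y-1)$. On $\bar{\mathcal S}$ we have $V\ge\ell+k$ and $V\ge L\ge0$. By (2.1), each trade lowers $V$ by at least $k$.

Let $\mathbb P^*$ be the Girsanov measure under which $Q^c$ is a martingale. For any admissible strategy, $V$ plus $k$ times the number of trades is a nonnegative $\mathbb P^*$-supermartingale. If the initial state $z'$ is outside $D$, its final value is at least $L(Z_T)+k$: either a trade has occurred, or $L(Z_T)=\ell(Z_T)$. Hence $\mathbb E^*L(Z_T)\le V(z')-k$. The Cauchy–Schwarz inequality gives
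$$v(t,z')\le c_0\sqrt{V(z')-k}\quad\text{for }z'\in\bar{\mathcal S}\setminus D,\qquad c_0=e^{b^2T/(2\sigma^2)}. \tag{5.1}$$

First take $z=(x,0,p)$ with $x>k$ and $c_0^2(x-k)<x$. Never trading gives $v(t,z)\ge\sqrt x$. By (5.1),
$$\limsup_{y'\uparrow0}v(t,x,y',p)\le c_0\sqrt{x-k}<\sqrt x.$$

Next take $z=(0,y,p)$ with $y>0$ and base price $q=(k+y)/y$. Never trading gives $v(t,z)\ge\mathbb E\sqrt{k(Q^c_T/Q^c_t-1)^+}$, a positive number that does not depend on $y$. By (5.1),
$$\limsup_{x'\uparrow0}v(t,x',y,p)\le c_0\Big((k+y)\frac{e^y-1}{y}-k\Big)^{1/2},$$
which is smaller than that number when $y$ is small.

In both examples $\ell(z)>0$, so $z$ is interior to $\mathcal S$. $\square$

By Theorem 4.1(ii), the unrestricted limit (1.1) fails at these points, as does the continuity asserted in Theorem 2.1 of GLMT. No other convention for the scheme could avoid this. If (1.1) held at every point, along space grids that become dense, a diagonal argument would make $v$ continuous.
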